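# Nearly Tight Smoothed Regret Bounds for Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, an agent repeatedly picks a feasible set of at most $K$ out of $L$ items, sees the random weights of these items, and earns their sum. The worst-case regret in $n$ steps is of order $\sqrt{KLn}$, even when the weights are independent. We show that typical problems are much easier. If the weights are independent and their means are drawn with densities at most $\phi$, then the expected regret can be made $O(\phi L\log^3 n)$ on every feasible set. This bound does not depend on $K$, on the gaps, or on the number of solutions, and it is tight up to one factor of $\log n$. It is attained by a computationally efficient algorithm that does not know how the means are drawn. It is also attained by Thompson sampling under beta priors, whose known Bayes regret bounds grow as $\sqrt{KLn}$. For dependent weights, we show that the optimal rate is $\Theta(\phi KL\log^2 n)$.

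## 1 Introduction

A *stochastic combinatorial semi-bandit* [5, 8] models an agent that solves the same linear combinatorial problem many times, such as a routing or assignment problem, while it learns the weights of the items from its own choices. Let $L$ be the number of items and $K$ be the size of the largest solution. Kveton, Wen, Ashkan, and Szepesvári [12] proved that the algorithm $\mathtt{CombUCB1}$ has regret $O(KL(1/\Delta)\log n)$ and $O(\sqrt{KLn\log n})$, where $\Delta$ is the smallest gap. Their lower bounds use problems in which all suboptimal solutions are tied. They asked whether the upper bound is tight on other problems, and conjectured that it also holds for Thompson sampling.

We study how much the combinatorial structure costs on a typical problem. We follow smoothed analysis [4, 20]. The feasible set is arbitrary, and the mean weights are random with densities at most $\phi$. For instance, an adversary picks the means, and each is then moved by independent uniform noise of width $1/\phi$. Averaging the bound of [12] over this randomness gives $O(\phi KL\log^2 n)$. Later bounds for independent weights [6, 7, 21] have a smaller coefficient of $\log n$, but they keep the factor $K$ unless $n$ is exponential in $K$.

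Our main result is that, for independent weights, the expected regret can be made $O(\phi L\log^3 n)$ on every feasible set and at every horizon. Up to a logarithm, this is the regret of an ordinary bandit with $L$ arms. We prove it for an algorithm that knows neither $\phi$ nor the distribution of the means. We also prove it for unmodified Thompson sampling under beta priors, which calls the optimization oracle once per step. Our lower bounds show that the result is tight up to $\log n$, and that the factor $K$ returns when the weights are dependent.

The main difficulty is that the agent decides how well to estimate each item after it learns something about the means. The estimation errors therefore depend on the randomness that is supposed to make the problem easy. We handle this by building the sampling rate into a perturbed objective, in which an item that is chosen with probability $y$ contributes a random term proportional to $\sqrt{y}$. An isolation argument bounds the optimum of this single objective. Gaussian hypercontractivity then turns it into a bound that holds for all sampling rates at once, without a union bound.

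Section 2 introduces the model and the algorithms, and Section 3 summarizes the results. Section 4 derives the $O(\phi KL\log^2 n)$ bound, and Section 5 removes the factor $K$. Section 6 gives lower bounds. Sections 7 to 9 discuss related work, extensions, and open questions.

## 2 Setting

A problem is a triple $(E,\Theta,P)$. Here $E=\{1,\dots,L\}$ is the ground set, $\Theta\subseteq 2^E$ is the feasible set, and $P$ is a distribution on $[0,1]^E$ with mean $\mu$. We identify solutions with their indicator vectors, and assume that every item is in some solution. Let $K=\max_{A\in\Theta}|A|$, and let $\mathcal X$ be the convex hull of $\Theta$. For $z\in\mathbb R^E$ and $x\in\mathcal X$, define
$$V(z)=\max_{A\in\Theta}\langle z,A\rangle,\qquad \Delta_z(x)=V(z)-\langle z,x\rangle .$$
The function $V$ is convex. In each coordinate, it is nondecreasing and $1$-Lipschitz.

An *oracle* returns a maximizer $A^*(z)$, with ties broken by a fixed rule. The *threshold* of item $e$ is
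$$\tau_e(z)=\max_{A\not\ni e}\langle z,A\rangle-\max_{A\ni e}\langle z,A\setminus\{e\}\rangle\in[-\infty,\infty).$$
It does not depend on $z_e$. The item is in $A^*(z)$ if $z_e>\tau_e(z)$, and is not if $z_e<\tau_e(z)$.

At step $t$, the agent chooses $A_t\in\Theta$. A vector $w_t\sim P$ is drawn independently of the past, and the agent sees $w_t(e)$ for all $e\in A_t$. The regret is
$$R(n;P)=\mathbb E\Big[\sum_{t=1}^n\Delta_\mu(A_t)\Big].$$
The weights are *independent* if $P$ is a product distribution.

Throughout, $n\ge3$ and $\ell=\log n$. We write $g$ for a standard Gaussian vector in $\mathbb R^E$ that is independent of everything else, and $\Phi$ for the standard normal distribution function. The letters $C$ and $c_0$ denote positive universal constants.

### 2.1 Smooth Problems

We fix $\Theta$ and draw $P$ at random before the first step. The problem is *$\phi$-smooth* if $\mu$ has a density $\pi$ such that
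$$\int \sup_{\mu_e}\pi(\mu)\,d\mu_{-e}\le\phi\qquad\text{for all } e\in E, \tag{1}$$
where $\mu_{-e}$ collects the other coordinates. This holds when the means are independent with densities at most $\phi$, but it also allows dependent means. Necessarily $\phi\ge1$. The *smoothed regret* is
$$\bar R(n)=\mathbb E\,[R(n;P)].$$
When the agent knows the distribution of $P$, this is the Bayes regret.

### 2.2 Algorithms

The first algorithm is Thompson sampling, with the rounding step of Agrawal and Goyal [1].

> **Algorithm 1: $\mathtt{CombTS}$.** Input: $\Theta$ and a product prior on $\mu$. For $t=1,\dots,n$:
> 1. Draw $\tilde\mu$ from the posterior and choose $A_t=A^*(\tilde\mu)$.
> 2. For each $e\in A_t$, draw an independent bit with mean $w_t(e)$.
> 3. Update the posterior of each such $\mu_e$, treating the bit as a $\mathrm{Bernoulli}(\mu_e)$ observation.

When the weights are independent, the bits are independent $\mathrm{Bernoulli}(\mu_e)$ variables given $\mu$. So the posterior is exact, and it remains a product.

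The second algorithm needs no prior. Like the algorithm of Wagenmaker et al. [21], it works in phases and solves a design problem in each. Given an estimate $\hat\mu$ and a phase length $m$, let
$$\sigma_e(x)=\frac1{\sqrt{1+mx_e}},\qquad \zeta_e(x,g)=32\,\sigma_e(x)\,g_e+144\,\ell\,\sigma_e(x)^2,$$
$$J(x)=\mathbb E_g\,V\big(\hat\mu+\zeta(x,g)\big)-\langle\hat\mu,x\rangle. \tag{2}$$
This is the estimated gap of $x$ plus a measure of the uncertainty that remains after $m$ steps with item probabilities $x$.

> **Algorithm 2: $\mathtt{CombDesign}$.** Input: $\Theta$ and $n$. Set $\hat\mu=0$. For $j=0,1,\dots$, until $n$ steps are used:
> 1. Set $m=2^j$. Find a distribution on $\Theta$ whose mean minimizes $J$ over $\mathcal X$ up to an expected error of $L/m$.
> 2. Draw $m$ solutions independently from this distribution and choose them in turn.
> 3. Set $\hat\mu_e$ to the average weight of item $e$ observed in this phase, or to $0$ if it was not observed.

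The function $J$ is convex, and step 1 takes $\mathrm{poly}(L,n)$ oracle calls and operations (Lemma 5).

## 3 Summary of Main Results

We prove the following bounds on the smoothed regret. The upper bounds hold for every feasible set and every $n\ge3$.

| Weights | Algorithm | Bound | Result |
|---|---|---|---|
| Independent | $\mathtt{CombDesign}$, no prior | $O(\phi L\log^3n)$ | Theorem 4 |
| Independent | $\mathtt{CombTS}$, beta priors | $O(\phi L\log^3n)$ | Theorem 3 |
| Independent | $\mathtt{CombTS}$, any product prior | $O(\phi L\log^5n)$ | Theorem 3 |
| Independent | Any | $\Omega(\phi L\log^2n)$ | Proposition 1 |
| Dependent | $\mathtt{CombUCB1}$ | $O(\phi KL\log^2n)$ | Theorem 2 |
| Dependent | Any | $\Omega(\phi KL\log^2n)$ | Proposition 2 |

Both smoothness and independence are needed to remove $K$. Without smoothness, $K$ separate bandits with $L/K$ arms each have independent weights and minimax regret of order $\sqrt{KLn}$ [3]. Without independence, Proposition 2 applies.

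**Theorem 1.** *Let $\phi\ge20$, let $K$ be a power of two, let $L/K\ge2$ be an integer, and let $n\ge(\phi L)^3$. Consider the smallest smoothed regret that an algorithm can guarantee on all $\phi$-smooth problems with parameters $L$ and $K$.*

1. *For independent weights, it lies between $c_0\phi L\log^2n$ and $C\phi L\log^3n$.*
2. *For arbitrary weights, it lies between $c_0\phi KL\log^2n$ and $C\phi KL\log^2n$.*

*Both upper bounds are attained in polynomial time given the oracle.*

*Proof.* The upper bounds are Theorems 4 and 2. The lower bounds are Propositions 1 and 2, in which the arguments of the logarithms are at least $n^{1/4}$ under our assumptions. $\mathtt{CombDesign}$ is efficient by Lemma 5, and $\mathtt{CombUCB1}$ makes one oracle call per step. ∎

## 4 $\tilde O(KL)$ Upper Bound

We start with what follows from known results. The proof also shows how smoothness is used.

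**Theorem 2.** *In any $\phi$-smooth problem, $\mathtt{CombUCB1}$ satisfies $\bar R(n)\le1074\,\phi KL\log^2n$.*

*Proof.* The optimal solution is almost surely unique. For $e\notin A^*(\mu)$, the smallest gap of a solution that contains $e$ is $D_e=\tau_e(\mu)-\mu_e$. Theorem 5 of [12] states that
$$R(n;P)\le\sum_{e\notin A^*(\mu)}\frac{534K\ell}{D_e}+\Big(\frac{\pi^2}3+1\Big)KL .$$
Since $\tau_e$ does not depend on $\mu_e$, condition (1) gives $\mathbb P(D_e\in S)\le\phi|S|$ for any interval $S$. So the probability that some $D_e$ lies in $[0,1/n]$ is at most $\phi L/n$, and in that case we bound the regret by $Kn$. In the other case we use $\mathbb E[\mathbf 1\{D_e>1/n\}/D_e]\le\phi\ell+1$. Adding the terms proves the claim. ∎

## 5 $\tilde O(L)$ Upper Bounds

An item that is chosen with probability $y$ for $m$ steps is estimated with an error of about $g_e/\sqrt{my}$. Up to a factor of two, this is the derivative of $g_e\sqrt{y/m}$ in $y$. One nonlinear perturbation therefore describes the errors at all sampling rates. Our first lemma shows that such perturbations change the optimum very little when the means are smooth.

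**Lemma 1.** *Let $\mu$ satisfy (1), and let $\psi$ be continuously differentiable on $[0,1]$. Then*
$$\mathbb E\max_{y\in\mathcal X}\Big[\langle\mu,y\rangle+\sum_{e\in E}g_e\psi(y_e)\Big]\le\mathbb E\,V(\mu)+\frac{\phi L}2\int_0^1\psi'(s)^2\,ds .$$

*Proof.* Let $M_j$ be the maximum with the sum restricted to $e\le j$, so that $M_0=V(\mu)$. We show that $\mathbb E[M_j-M_{j-1}]\le\frac\phi2\int_0^1\psi'^2$. If every solution contains $j$, the difference is $g_j\psi(1)$, which has mean zero. So assume that $y_j$ ranges over $[0,1]$.

Fix $\mu_{-j}$ and $g_1,\dots,g_{j-1}$, and let
$$F(s)=\max_{y\in\mathcal X:\ y_j=s}\Big[\sum_{e\ne j}\mu_ey_e+\sum_{e<j}g_e\psi(y_e)\Big].$$
Let $\bar F$ be the smallest upper semicontinuous concave function above $F$. It is continuous on $[0,1]$, so $\bar F(s)=\bar F(0)-\int_0^s\gamma$ for a nondecreasing integrable function $\gamma$. This function depends on neither $\mu_j$ nor $g_j$.

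Replacing $F$ by $\bar F$ does not change the maximum of $\mu_js+F(s)$. Since $\gamma$ is nondecreasing,
$$M_{j-1}=\bar F(0)+\int_0^1\big(\mu_j-\gamma(s)\big)_+ds .$$
Since $F\le\bar F$,
$$M_j\le\bar F(0)+g_j\psi(0)+\int_0^1\big(\mu_j-\gamma(s)+g_j\psi'(s)\big)_+ds .$$
We subtract and average over $g_j$:
$$\mathbb E_{g_j}M_j-M_{j-1}\le\int_0^1\Big[\mathbb E_{g_j}\big(\mu_j-\gamma(s)+g_j\psi'(s)\big)_+-\big(\mu_j-\gamma(s)\big)_+\Big]ds .$$
For any real $z$, the function $v\mapsto(v+z)_+-v_+-z\mathbf 1\{v>0\}$ is nonnegative and has integral $z^2/2$. Hence the bracket is nonnegative, and its integral over $\mu_j\in\mathbb R$ is $\psi'(s)^2/2$. It follows that
$$\int\big(\mathbb E_{g_j}M_j-M_{j-1}\big)\,\pi(\mu)\,d\mu_j\le\frac12\sup_{\mu_j}\pi(\mu)\int_0^1\psi'(s)^2ds .$$
We integrate over $\mu_{-j}$, apply (1), and average over $g_1,\dots,g_{j-1}$. ∎

Next we connect this lemma to exploration. A *monotone rule* is a measurable map $\mathsf A:\mathbb R^E\to\Theta$ such that $\mathsf A_e(g)$ is nondecreasing in $g_e$ for every $e$. An example is the oracle's answer when the weight of each item $e$ is a strictly increasing function of $g_e$. For such a rule, let
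$$x_e=\mathbb E\,\mathsf A_e(g),\qquad c_e=\mathbb E\,[g_e\mathsf A_e(g)],\qquad W(\mathsf A)=\sum_{e\in E}\frac{c_e}{\sqrt{x_e+1/n}} .$$
Monotonicity and the Cauchy–Schwarz inequality give $0\le c_e\le\sqrt{x_e}$. We call $W(\mathsf A)$ the *width* of the rule. The ratio $W(\mathsf A)/\sqrt m$ measures how strongly the rule can correlate with the errors left by $m$ of its own samples. Finally, let
$$\Gamma_\lambda(\mu)=\sup_{\mathsf A}\big[\lambda W(\mathsf A)-\Delta_\mu(x)\big], \tag{3}$$
where the supremum is over all monotone rules. This is a nonnegative Lipschitz function of $\mu$.

The next lemma is the key step. The supremum is inside the expectation, so the rule may depend on $\mu$ in any way.

**Lemma 2.** *Let $\mu$ satisfy (1), and let $\kappa=17\phi L\log^2n$. Then $\mathbb E\,\Gamma_\lambda(\mu)\le\kappa\lambda^2$ for all $\lambda\ge n^{-1/2}$.*

*Proof.* Let $U_\rho f(g)=\mathbb E_{g'}f(\rho g+\sqrt{1-\rho^2}\,g')$, where $g'$ is an independent copy of $g$. Nelson's hypercontractivity theorem [16] states that $\|U_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $\rho\in[0,1]$, with norms taken under the Gaussian measure. For $f$ with values in $[0,1]$, it gives
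$$\|U_\rho f\|_2\le(\mathbb Ef)^{1/(1+\rho^2)}\le(\mathbb Ef)^{1-\rho^2}. \tag{4}$$

Fix a monotone rule $\mathsf A$ and set $\rho^2=1/(6\ell)$. We smooth the rule twice:
$$b=U_{1/\sqrt2}\,\mathsf A,\qquad y=U_\rho\,b .$$
Then $y(g)\in\mathcal X$ for every $g$, and $\mathbb Eb=\mathbb Ey=x$. Let
$$d_e(g)=\frac{\partial b_e}{\partial g_e}(g)=\mathbb E_{g'}\Big[g'_e\,\mathsf A_e\Big(\frac{g+g'}{\sqrt2}\Big)\Big].$$
By monotonicity, $0\le d_e\le1$. Moreover, $\mathbb Ed_e=c_e/\sqrt2$ and $\partial y_e/\partial g_e=\rho\,U_\rho d_e$. Gaussian integration by parts gives
$$\mathbb E\Big[g_e\sqrt{y_e+1/n}\Big]=\frac\rho2\,\mathbb E\bigg[\frac{U_\rho d_e}{\sqrt{y_e+1/n}}\bigg]\ge0 . \tag{5}$$

Suppose that $c_e\ge1/n$. Then $x_e$ and $\mathbb Ed_e$ are both at least $n^{-2}$. By the Cauchy–Schwarz inequality and (4),
$$\frac{\mathbb E[y_e\,U_\rho d_e]}{\mathbb Ed_e}\le\frac{\|U_\rho b_e\|_2\,\|U_\rho d_e\|_2}{\mathbb Ed_e}\le x_e\,(x_e\,\mathbb Ed_e)^{-\rho^2}\le x_e\,n^{4\rho^2}\le2x_e .$$
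The left side is the mean of $y_e$ under the probability density $U_\rho d_e/\mathbb Ed_e$. We apply Jensen's inequality under this density in (5), and get
$$\mathbb E\Big[g_e\sqrt{y_e+1/n}\Big]\ge\frac\rho2\cdot\frac{c_e/\sqrt2}{\sqrt{2x_e+1/n}}\ge\frac\rho4\cdot\frac{c_e}{\sqrt{x_e+1/n}} .$$
If instead $c_e<1/n$, then item $e$ contributes at most $n^{-1/2}$ to the width, and (5) is still nonnegative.

Now let $\psi(s)=(4\lambda/\rho)\sqrt{s+1/n}$. The two cases together show that, for every $\mu$,
$$\lambda W(\mathsf A)-\Delta_\mu(x)\le\mathbb E_g\Big[\langle\mu,y(g)\rangle+\sum_eg_e\psi(y_e(g))\Big]-V(\mu)+\frac{\lambda L}{\sqrt n}.$$
Since $y(g)\in\mathcal X$, the bracket is at most the maximum in Lemma 1, which does not depend on the rule. We have $\int_0^1\psi'^2=24\lambda^2\ell\log(n+1)\le32\lambda^2\ell^2$. Therefore
$$\mathbb E\,\Gamma_\lambda(\mu)\le16\phi L\lambda^2\ell^2+\lambda^2L\le\kappa\lambda^2 .\qquad∎$$

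Now we turn to the two algorithms.

**Theorem 3.** *Let the weights be independent, and let the means be independent with densities at most $\phi$. Run $\mathtt{CombTS}$ with this prior on any feasible set.*

1. *If each $\mu_e$ has a $\mathrm{Beta}(\alpha_e,\beta_e)$ distribution with $\alpha_e,\beta_e\ge1$, then $\bar R(n)\le1230\,\phi L\log^3n$.*
2. *In general, $\bar R(n)\le C\phi L\log^5n$.*

*Proof.* The full proof is in Appendix A.1. Each step of $\mathtt{CombTS}$ is a monotone rule, with some width $W_t$. Let $r_t$ be the Bayes regret at step $t$. For beta priors, the regret due to an item, multiplied by its posterior sample size, is a martingale. This yields $r_s\le s^{-3/2}\sum_{t\le s}\mathbb EW_t$ up to small terms. Lemma 2 bounds $\mathbb EW_t$ in terms of $r_t$, and the two inequalities combine into the claim. ∎

For uniform priors $\phi=1$, so the Bayes regret is $O(L\log^3n)$ on every feasible set.

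**Theorem 4.** *Let the weights be independent. In any $\phi$-smooth problem, $\mathtt{CombDesign}$ satisfies*
$$\bar R(n)\le C\phi L\log^3n .$$
*For every fixed product distribution $P$, it also satisfies $R(n;P)\le C\big(\sqrt{KLn\log n}+L\log^2n\big)$.*

*Proof.* The full proof is in Appendix A.2. A fixed-point argument finds a design $x$ that equals the mean answer of the perturbed oracle in (2). At this design, $J$ is controlled by a width. We then track the estimation error across phases and obtain, for every product distribution $P$,
$$R(n;P)\le7\sum_{j=0}^{\lfloor\log_2n\rfloor}2^j\,\Gamma_{\lambda_j}(\mu)+CL\log^2n,\qquad\lambda_j=128\cdot2^{-j/2}. \tag{6}$$
The first claim follows from Lemma 2, and the second from a direct bound on the width. ∎

## 6 Lower Bounds

Both lower bounds reduce to an ordinary bandit. The following lemma is a finite-time version of a bound of Lai [13].

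**Lemma 3.** *Consider a Bernoulli bandit with $M\ge2$ arms whose means are independent and uniform on $[\frac{1-\delta}2,\frac{1+\delta}2]$. Assume that $\delta\le1/2$, or that $M=2$ and $\delta\le1$. For $n\ge2M^2/\delta^2$, the Bayes regret of any algorithm is at least*
$$c_0\,\frac M\delta\,\log^2\frac{n\delta^2}{2M^2}.$$

*Proof.* See Appendix A.3. ∎

**Proposition 1.** *Let $L/K\ge2$ be an integer. Assume that $\phi\ge2$, or that $L=2K$ and $\phi\ge1$. There is a $\phi$-smooth problem with independent weights such that, for any algorithm and any $n\ge2(\phi L/K)^2$,*
$$\bar R(n)\ge c_0\,\phi L\log^2\frac{nK^2}{2\phi^2L^2}.$$

*Proof.* Split the items into $K$ groups of size $M=L/K$. A solution takes one item from each group. The weights are independent Bernoulli variables, with means drawn as in Lemma 3 for $\delta=1/\phi$. The regret is a sum over the groups. For any one group, the observations from the other groups act only as independent randomization. So Lemma 3 applies to each group. ∎

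When $\phi=1$ and $L=2K$, the prior is $\mathrm{Beta}(1,1)$. So the first bound in Theorem 3 is also tight up to $\log n$.

For dependent weights, we use a smooth version of the $K$-path problem of [12].

**Proposition 2.** *Let $K$ be a power of two, let $L/K\ge2$ be an integer, and let $\phi\ge20$. There is a $\phi$-smooth problem such that, for any algorithm and any $n\ge(\phi L)^2$,*
$$\bar R(n)\ge c_0\,\phi KL\log^2\frac n{\phi^2L^2}.$$

*Proof.* The solutions are $M=L/K$ disjoint paths with $K$ items each. The paths are generated independently, and we describe one of them.

Let $h_1,\dots,h_{K-1}\in\mathbb R^K$ be the orthonormal Haar vectors that are orthogonal to the all-ones vector. For every coordinate $e$, we have $\sum_i|h_i(e)|\le\sum_{k\ge1}2^{-k/2}<2.5$. Let $a=2/\phi$, and draw $s,u_1,\dots,u_{K-1}$ independently and uniformly from $[-a,a]$. At each step, draw $Z\sim\mathrm{Bernoulli}(\frac12+\frac{2s}K)$ and set
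$$w(e)=\frac14+\frac Z2+\sum_iu_ih_i(e),\qquad\text{so that}\qquad\mu_e=\frac12+\frac sK+\sum_iu_ih_i(e).$$
The weights lie in $[0,1]$ because $a\le0.1$.

The mean vector is uniform on a parallelepiped. For a uniform density on a convex body, the integral in (1) is the limit, as $\varepsilon\downarrow0$, of $1/\varepsilon$ times the probability of leaving the body when $\mu_e$ is raised by $\varepsilon$. This move changes $s$ by $\varepsilon$ and each $u_i$ by $\varepsilon h_i(e)$. So the limit is at most $3.5/(2a)\le\phi$, and the problem is $\phi$-smooth.

The return of the path is $K/4+KZ/2$, and the variables $u_i$ carry no information about $s$. The problem is therefore the bandit of Lemma 3 with $\delta=8/(\phi K)$, with regret multiplied by $K/2$. ∎

## 7 Related Work

Gai et al. [8] proposed $\mathtt{CombUCB1}$, Chen et al. [5] improved its analysis, and Kveton et al. [12] proved the bounds that Theorem 2 builds on. Regret bounds without the factor $K$ were known for matroids [11]. Theorems 3 and 4 show that, on smooth problems with independent weights, every feasible set has this property up to logarithms.

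For independent weights, Combes et al. [6] and Degenne and Perchet [7] reduced the coefficient of $\log n$, the latter to $O(L\log^2K/\Delta)$. Their confidence regions have size of order $\log n+K\log\log n$, so their bounds remain at least $KL/\Delta$. Wagenmaker et al. [21] obtained $\tilde O((\bar\gamma+L\log n)/\Delta)$, where $\bar\gamma$ is a squared Gaussian width that can be of order $KL$. The use of Gaussian widths as design objectives, and their convexity, come from that paper and from Katz-Samuels et al. [10]. $\mathtt{CombDesign}$ follows their approach. What is new in Theorem 4 is the bound on the cost of the design.

Wang and Chen [22] and Perrault et al. [17] proved gap-dependent bounds for Thompson sampling with additive terms that are exponential in the size of the optimal solution. Zhang and Combes [24] showed that exponential regret does occur on some problems. Theorem 3 shows that such problems contribute little on average under the prior.

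The Bayes regret bounds of Russo and Van Roy [19] and Wen et al. [23] are of order $\sqrt{KLn}$ at best. Lai [13] found the asymptotic rate $\log^2n$ for ordinary bandits. Atsidakou et al. [2] proved finite-time logarithmic bounds for a Bayesian UCB algorithm and left Thompson sampling open. Both [2] and [13] integrate a gap-dependent bound over the prior, as we do in Theorem 2. The covariance of a mean with the event of being optimal, which we use in Appendix A.1, also appears in the study of Thompson sampling by Qu et al. [18].

Smoothed analysis is due to Spielman and Teng [20], and the bounded-density model for binary optimization is due to Beier and Vöcking [4]. Conditioning on all weights but one, so that the remaining item has a fixed threshold, is the idea of the isolation lemma [15]. Lemma 1 extends this idea to nonlinear perturbations.

## 8 Extensions

$\mathtt{CombTS}$ calls the oracle only on nonnegative vectors, while $\mathtt{CombDesign}$ also uses negative entries. An oracle for nonnegative vectors, as assumed in [12], is still enough. We run $\mathtt{CombDesign}$ on the family of all subsets of solutions. To optimize $z$ over this family, we compute $A^*(z_+)$ and drop the items with negative weights. To choose a subset, we choose the solution it came from and ignore the extra observations. This does not increase the regret.

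Lemma 1 charges each item separately. If the integral in (1) equals $\phi_e$ for item $e$, then $\phi L$ can be replaced by $\sum_e\phi_e$ in Theorems 3 and 4.

Our bounds also describe individual problems. By Markov's inequality, $\mathtt{CombDesign}$ has $R(n;P)\le C\phi L\log^3n/\delta$ with probability at least $1-\delta$ over the draw of $P$.

## 9 Conclusions

On smooth problems, the factor $K$ in the regret of combinatorial semi-bandits is the price of dependence between the weights. With dependence, the averaged bound of [12] is tight up to a constant. Without it, every feasible set can be learned with regret $O(\phi L\log^3n)$ in polynomial time, and Thompson sampling attains this rate under beta priors.

Several questions remain. Our bounds for independent weights differ by a factor of $\log n$, and we did not optimize the constants. Theorem 3 requires the correct prior, while the algorithm of Theorem 4 makes many oracle calls. We do not know an algorithm that attains the same rate with no prior and one call per step. Finally, the means in Proposition 2 are dependent, and we leave open the optimal rate for independent means with dependent weights.

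## A Proofs of Main Theorems

### A.1 Proof of Theorem 3

A subscript $t$ on $\mathbb E$, $\mathbb P$, or $\mathrm{Cov}$ denotes conditioning on the solutions and bits from before step $t$. Let $T_{e,t}$ be the number of observations of item $e$ before step $t$. Write $A^*=A^*(\mu)$, and define
$$p_{e,t}=\mathbb P_t(e\in A_t),\qquad u_{e,t}=\mathrm{Cov}_t(\mu_e,A^*_e),\qquad r_t=\mathbb E\,\Delta_\mu(A_t).$$
Given the past, $A_t$ is independent of $\mu$ and has the same law as $A^*$. Hence
$$r_t=\mathbb E\,\Delta_\mu(p_t)=\sum_e\mathbb E\,u_{e,t}.$$
The posterior is a product and $A^*_e$ is nondecreasing in $\mu_e$, so $u_{e,t}\ge0$. Also $u_{e,t}\le p_{e,t}$, because $\mu_e\in[0,1]$.

Let $Q_{e,t}$ be the posterior quantile function of $\mu_e$, which is strictly increasing. The map $g\mapsto A^*\big((Q_{e,t}(\Phi(g_e)))_{e\in E}\big)$ is a monotone rule with mean $p_t$. We write $c_{e,t}$ for its coefficients and $W_t$ for its width. By (3) and Lemma 2,
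$$\lambda\,\mathbb EW_t\le r_t+\kappa\lambda^2\qquad\text{for all }\lambda\ge n^{-1/2}. \tag{7}$$
Given $g_{-e}$, the rule includes item $e$ when $\Phi(g_e)$ exceeds some level $v=v(g_{-e})\in[0,1]$. Therefore
$$c_{e,t}=\mathbb E_{g_{-e}}I(v),\qquad\text{where}\quad I(v)=\int_v^1\Phi^{-1}(s)\,ds. \tag{8}$$
The function $I$ vanishes at $0$ and $1$. On $(0,1)$, it satisfies $0<I\le1/\sqrt{2\pi}$ and $I''=-1/I$.

**Claim 1.** *Let $a\ge1$, and suppose that*
$$r_s\le a\,s^{-3/2}\sum_{t\le s}\mathbb EW_t+\eta_s\qquad\text{for all } s\le n. \tag{9}$$
*Then $\bar R(n)\le72a^2\kappa\ell+2\sum_s\eta_s$.*

*Proof.* Sum (9) over $s$ and use $\sum_{s\ge t}s^{-3/2}\le3/\sqrt t$. With $\lambda_t=6a/\sqrt t$, inequality (7) gives
$$\bar R(n)\le\frac12\sum_{t\le n}\lambda_t\,\mathbb EW_t+\sum_s\eta_s\le\frac12\bar R(n)+18a^2\kappa(1+\ell)+\sum_s\eta_s .$$
Rearranging proves the claim. ∎

We also need a standard tail bound. Let $Y_t\in[0,1]$ be determined by the end of step $t$. Then $\mathbb E_t\exp(-Y_t)\le\exp(-\frac12\mathbb E_tY_t)$. By Markov's inequality, for any fixed range of steps,
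$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+4\ell\qquad\text{with probability at least }1-n^{-2}. \tag{10}$$

**Claim 2.** *For beta priors, (9) holds with $a=1$ and $\sum_s\eta_s\le3L\ell$.*

*Proof.* Fix an item $e$ and drop it from the subscripts. Let $N_t=\alpha_e+\beta_e+T_t$ and $H_t=N_tu_t$. Let $\tau$ be the threshold $\tau_e(\mu)$ clipped to $[0,1]$, and let $\pi_t$ be the posterior density of $\mu$. We condition on $\mu_{-e}$ and apply Lemma 4 and (8). This gives
$$H_t=\int\tau(1-\tau)\,\pi_t(\tau,\mu_{-e})\,d\mu_{-e},\qquad u_t\le\frac{c_t}{2\sqrt{N_t}} .$$
By Bayes' rule, $\pi_t(z)$ is a martingale for each fixed $z\in(0,1)^E$. The function $\tau$ does not depend on $t$, so $H_t$ is a nonnegative martingale.

Let $S_s=\sum_{t\le s}p_t$. Then
$$\sum_{t\le s}\mathbb E\frac{c_t}{\sqrt{p_t+1/n}}\ \ge\ 2\sum_{t\le s}\mathbb E\frac{H_t}{\sqrt{N_t(p_t+1/n)}}\ =\ 2\,\mathbb E\bigg[H_s\sum_{t\le s}\frac1{\sqrt{N_t(p_t+1/n)}}\bigg]\ \ge\ 2s^{3/2}\,\mathbb E\frac{H_s}{\sqrt{N_s(S_s+1)}} .$$
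The equality is the martingale property. The last step uses $N_t\le N_s$, Jensen's inequality, and $s\le n$.

Let $\mathcal G_s$ be the event that $S_s+1\le4N_s$. The right side above is at least $s^{3/2}\,\mathbb E[u_s\mathbf 1\{\mathcal G_s\}]$. It remains to bound the regret outside this event.

Apply (10) to $Y_t=\mathbf 1\{e\in A_t\}$ for $t<s$. With probability at least $1-n^{-2}$,
$$S_s+1\le2T_s+4\ell+2\le2N_s+4\ell .$$
So $\mathcal G_s$ can fail only if (10) fails or $N_s<2\ell$. Since $u_s\le p_s\le1$,
$$\sum_{s\le n}\mathbb E\big[u_s\mathbf 1\{\mathcal G_s\text{ fails}\}\big]\le\frac1n+\mathbb E\sum_{s\le n}\mathbf 1\{e\in A_s,\ N_s<2\ell\}\le3\ell .$$
Summing over the items proves the claim. ∎

Claims 1 and 2 give $\bar R(n)\le1224\,\phi L\ell^3+6L\ell$. This proves the first part of the theorem.

**Claim 3.** *For any product prior with a density, (9) holds with $a=15\ell$ and $\eta_s=7L/n^2$.*

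*Proof.* Again fix $e$. We first show that $u_t$ is a supermartingale. Condition on the past and on $A_t$, which does not change the law of $\mu$. By the law of total covariance,
$$u_t=\mathbb E\,u_{t+1}+\mathrm{Cov}(\mathbb E_{t+1}\mu_e,\ A^*_e).$$
The last term is zero if $e\notin A_t$. Otherwise, $\mathbb E_{t+1}\mu_e$ is a nondecreasing affine function of the bit $X$ drawn for item $e$, and $\mathrm{Cov}(X,A^*_e)=u_t\ge0$. So the last term is nonnegative in both cases.

Next we compare $u_t$ with $c_t$. Let $\bar\mu_e$ be $\mu_e$ clipped to the interval of radius $\sqrt{6\ell/(T_t+1)}$ around the average of the bits of item $e$, or around $1/2$ if there are none. Let $\delta_t=\mathbb P_t(\bar\mu_e\ne\mu_e)$. Hoeffding's inequality and a union bound over the value of $T_t$ give $\mathbb E\delta_t\le2n^{-5}$.

A variable with a range of length $D$ has covariance at most $Dv(1-v)$ with an indicator of mean $1-v$. Moreover, $v(1-v)\le I(v)$, because $I''\le-2$ and both functions vanish at the endpoints. We condition on $\mu_{-e}$ and use (8) to get
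$$u_t\le\mathrm{Cov}_t(\bar\mu_e,A_e^*)+\delta_t\le\sqrt{\frac{24\ell}{T_t+1}}\;c_t+\delta_t .$$
Let $\omega_t=\sqrt{(T_t+1)/(p_t+1/n)}$, and note that $\omega_t\le n$. By the supermartingale property,
$$\sqrt{24\ell}\,\sum_{t\le s}\mathbb E\frac{c_t}{\sqrt{p_t+1/n}}\ \ge\ \sum_{t\le s}\mathbb E[u_t\omega_t]-2n^{-3}\ \ge\ \mathbb E\Big[u_s\sum_{t\le s}\omega_t\Big]-2n^{-3}.$$

Apply (10) to $Y_t=\mathbf 1\{e\in A_t\}/(T_t+1)$, whose sum is at most $1+\ell$. With probability at least $1-n^{-2}$, we have $\sum_{t\le s}\omega_t^{-2}\le3+6\ell\le9\ell$. On this event, Jensen's inequality gives $\sum_{t\le s}\omega_t\ge s^{3/2}/(3\sqrt\ell)$. Hence
$$\mathbb E\,u_s\le15\,\ell\,s^{-3/2}\sum_{t\le s}\mathbb E\frac{c_t}{\sqrt{p_t+1/n}}+\frac7{n^2}.$$
Summing over the items proves the claim. ∎

Claims 1 and 3 prove the second part of the theorem.

### A.2 Proof of Theorem 4

Fix a product distribution $P$, and write $\Delta=\Delta_\mu$ and $A^*=A^*(\mu)$. Phase $j$ starts at step $2^j$, so every phase that starts has $m=2^j\le n$.

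Consider one phase. Let $\hat\mu$ be the estimate at its start, and write $\hat\Delta=\Delta_{\hat\mu}$. We measure the error of this estimate by
$$\varepsilon=\max_{y\in\mathcal X}\Big[\,|\langle\hat\mu-\mu,\,y-A^*\rangle|-\tfrac12\Delta(y)\Big]\ge0 .$$
For all $y\in\mathcal X$,
$$\Delta(y)\le2\hat\Delta(y)+2\varepsilon,\qquad\hat\Delta(y)\le2\Delta(y)+2\varepsilon. \tag{11}$$
The first inequality follows from $\hat\Delta(y)\ge\langle\hat\mu,A^*-y\rangle\ge\frac12\Delta(y)-\varepsilon$. For the second, let $\hat A=A^*(\hat\mu)$. Then
$$\hat\Delta(y)=\Delta(y)-\Delta(\hat A)+\langle\hat\mu-\mu,\hat A-A^*\rangle-\langle\hat\mu-\mu,y-A^*\rangle\le\tfrac32\Delta(y)+2\varepsilon .$$

We write $J=G+\hat\Delta$, where $G(x)=\mathbb E_gV(\hat\mu+\zeta(x,g))-V(\hat\mu)$. Since $V$ is convex and nondecreasing, $G\ge0$.

**Claim 4.** *With $\lambda=128/\sqrt m$, we have $\min_{\mathcal X}J\le\varepsilon+\frac12\Gamma_\lambda(\mu)+288L\ell/m$.*

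*Proof.* The map $x\mapsto\mathbb E_gA^*(\hat\mu+\zeta(x,g))$ sends $\mathcal X$ to itself. It is continuous, because the maximizer is almost surely unique. By Brouwer's theorem, it has a fixed point $x$.

The map $\mathsf A(g)=A^*(\hat\mu+\zeta(x,g))$ is then a monotone rule with mean $x$. The terms with $\hat\mu$ in (2) cancel, and
$$J(x)=32\sum_e\sigma_e(x)c_e+144\ell\sum_e\sigma_e(x)^2x_e\le\frac\lambda4W(\mathsf A)+\frac{144L\ell}m ,$$
where we used $m\le n$. By (3), (11), and $\hat\Delta\le J$,
$$\lambda W(\mathsf A)\le\Delta(x)+\Gamma_\lambda(\mu)\le2J(x)+2\varepsilon+\Gamma_\lambda(\mu).$$
We substitute this bound and solve for $J(x)$. ∎

**Claim 5.** *Suppose that the phase uses the design $x$ and is completed. Let $\varepsilon'$ be the error of the new estimate. Given $x$ and the past,*
$$\mathbb E\,\varepsilon'\le\frac\varepsilon4+\frac{J(x)}8+\frac{2L}n .$$

*Proof.* Let $\xi$ be the new estimate minus $\mu$. By (11), $\frac12\Delta\ge\frac18\Delta\ge\frac1{16}\hat\Delta-\frac18\varepsilon$. So for either sign,
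$$0\le\max_{y\in\mathcal X}\Big[\pm\langle\xi,y-A^*\rangle-\tfrac12\Delta(y)\Big]\le\frac{V(\hat\mu\pm16\xi)-V(\hat\mu)}{16}\mp\langle\xi,A^*\rangle+\frac\varepsilon8 .$$
The error $\varepsilon'$ is at most the sum of the two maxima, in which the terms $\mp\langle\xi,A^*\rangle$ cancel. Since $G\le J$, it suffices to show that
$$\mathbb E\,V(\hat\mu\pm16\xi)\le\mathbb E_gV\big(\hat\mu+\zeta(x,g)\big)+16L/n. \tag{12}$$

Condition on the solutions drawn in the phase, and let $N_e$ be the number of them that contain item $e$. These solutions are independent of the weights, so the $\xi_e$ are conditionally independent. Also $|\xi_e|\le1$. We replace the coordinates of $\pm16\xi$ one at a time, according to three cases.

- *Items with $mx_e<8\ell$.* Here $16|\xi_e|\le144\ell\,\sigma_e(x)^2$. Replacing $\pm16\xi_e$ by this bound does not decrease $V$.
- *Items with $mx_e\ge8\ell$ and $N_e<mx_e/2$.* Replacing $\pm16\xi_e$ by zero changes $V$ by at most $16$. By the Chernoff bound, an item falls in this case with probability at most $1/n$.
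- *All other items.* In the convex order, a centered variable in $[-1,1]$ is dominated by a uniform random sign, which is dominated by $\sqrt{\pi/2}\,g_e$. This order is preserved by independent sums. So $\pm16\xi_e$ is dominated by a centered Gaussian with variance $128\pi/N_e\le288\pi\,\sigma_e(x)^2\le32^2\sigma_e(x)^2$. Replacing it by $32\sigma_e(x)g_e$ does not decrease $\mathbb EV$.

Finally, we add the remaining terms of $\zeta(x,g)$. Each is nonnegative, or independent and centered, so $\mathbb EV$ does not decrease. This proves (12). ∎

Now index all quantities by the phase $j$, and let
$$z_j=2^j\,\mathbb E\,\varepsilon_j,\qquad B_j=2^{j-1}\Gamma_{\lambda_j}(\mu)+289L\ell .$$
Claim 4 and the accuracy of step 1 give $2^j\,\mathbb EJ_j(x_j)\le z_j+B_j$. By Claim 5,
$$z_{j+1}\le\tfrac12z_j+\tfrac14(z_j+B_j)+4L\le\tfrac34z_j+\tfrac12B_j .$$
Since $z_0\le L$, we get $\sum_jz_j\le4L+2\sum_jB_j\le3\sum_jB_j$.

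By (11), the expected regret in phase $j$ is at most $2^j\,\mathbb E[2J_j(x_j)+2\varepsilon_j]\le4z_j+2B_j$. So $R(n;P)\le14\sum_jB_j$, which is (6).

In a $\phi$-smooth problem, Lemma 2 gives $2^j\,\mathbb E\,\Gamma_{\lambda_j}(\mu)\le128^2\kappa$ for each of the at most $1+\log_2n$ phases. This proves the first bound.

For the second bound, consider any monotone rule. Jensen's inequality gives $x_e\exp(\theta c_e/x_e)\le\exp(\theta^2/2)$ for all $\theta>0$, so $c_e\le x_e\sqrt{2\log(1/x_e)}$. Hence $c_e\le2x_e\sqrt\ell$ if $x_e\ge n^{-2}$, and $c_e\le\sqrt{x_e}\le1/n$ otherwise. Since $\sum_ex_e\le K$, every width is at most $2\sqrt{KL\ell}+L/\sqrt n$. So $\Gamma_\lambda(\mu)$ is at most $\lambda$ times this number. We substitute this into (6) and use $\sum_j2^j\lambda_j\le C\sqrt n$.

### A.3 Proof of Lemma 3

Let $T_i$ be the number of pulls of arm $i$, and let $\tau_i$ be the largest mean among the other arms. Given the means, the regret equals $\sum_i(\tau_i-\mu_i)_+\mathbb ET_i$. It is also at least $\sum_i(\mu_i-\tau_i)_+\mathbb E[n-T_i]$. So twice the Bayes regret is at least
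$$\sum_{i=1}^M\mathbb E\big[(\tau_i-\mu_i)_+T_i+(\mu_i-\tau_i)_+(n-T_i)\big]. \tag{13}$$

Fix $i$. The distance from $\tau_i$ to $(1+\delta)/2$ lies in $[\frac\delta{2M},\frac{3\delta}{2M}]$ with probability
$$\Big(1-\frac1{2M}\Big)^{M-1}-\Big(1-\frac3{2M}\Big)^{M-1}\ge\frac12-\exp(-3/4)>0.02 .$$
Condition on values of the other means for which this holds. For $0<d\le\delta/(4M)$, both $\tau_i-d$ and $\tau_i+d$ lie in the support of the prior and in $[1/8,7/8]$. The Kullback–Leibler divergence between the two Bernoulli distributions with these means is at most $37d^2$.

Let $\mathbb P_\pm$ be the law of the history when $\mu_i=\tau_i\pm d$, and let $k=\mathbb E_-T_i+\mathbb E_+[n-T_i]$. By the chain rule, $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le37d^2k$. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that
$$\mathbb P_-(\mathcal E)+\mathbb P_+(\mathcal E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\big)$$
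for any event $\mathcal E$. With $\mathcal E=\{T_i\ge n/2\}$, it gives $k\ge\frac n4\exp(-37d^2k)$. So $q=37d^2k$ satisfies $\exp(2q)\ge q\exp(q)\ge9nd^2$, and
$$d\,k\ge\frac{\log(9nd^2)}{74\,d}.$$

The density of $\mu_i$ is $1/\delta$. We integrate over $d$ from $1/(3\sqrt n)$ to $\delta/(4M)$. This shows that the $i$-th term of (13) is at least
$$\frac{0.02}{296\,\delta}\log^2\frac{9n\delta^2}{16M^2}.$$
Summing over $i$ proves the lemma.

## B Technical Lemmas

The first lemma is a standard comparison based on Stein's identity. We include its proof for completeness.

**Lemma 4.** *Let $f$, $Q$, and $\bar m$ be the density, quantile function, and mean of $\mathrm{Beta}(\alpha,\beta)$, where $\alpha,\beta\ge1$, and let $N=\alpha+\beta$. For all $v\in[0,1]$ and $\tau=Q(v)$,*
$$\int_\tau^1(s-\bar m)f(s)\,ds=\frac{\tau(1-\tau)f(\tau)}N\le\frac{I(v)}{2\sqrt N}.$$

*Proof.* The equality holds because the derivative of $s(1-s)f(s)$ is $-N(s-\bar m)f(s)$.

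Let $D(v)=\int_v^1(Q(s)-\bar m)\,ds$ be the left side, and let $\theta=1/(2\sqrt N)$. Then $D''=-1/f(Q)$, so $DD''=-Q(1-Q)/N\ge-\theta^2$ on $(0,1)$. The function $D-\theta I$ is continuous and vanishes at both endpoints. At a positive maximum, we would have
$$D''\ge-\frac{\theta^2}D>-\frac\theta I=\theta I'',$$
which is impossible. So $D\le\theta I$. ∎

**Lemma 5.** *Step 1 of $\mathtt{CombDesign}$ can be implemented with $\mathrm{poly}(L,n)$ oracle calls, Gaussian samples, and arithmetic operations.*

*Proof.* Consider the expectation of $V$ at the vector with entries $\hat\mu_e+a_eg_e+b_e$. It is convex in $(a,b)$ and nondecreasing in each $b_e$. It is even in each $a_e$, and hence nondecreasing in $a_e\ge0$. Both $\sigma_e(x)$ and $\sigma_e(x)^2$ are convex in $x$. So $J$ is convex.

With $\mathsf A(g)=A^*(\hat\mu+\zeta(x,g))$, the gradient of $J$ is
$$\partial_eJ(x)=-\frac m2\,\sigma_e(x)^3\;\mathbb E_g\big[(32g_e+288\,\ell\,\sigma_e(x))\,\mathsf A_e(g)\big]-\hat\mu_e .$$
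One oracle call therefore gives an unbiased estimate of the gradient, with variance at most $\mathrm{poly}(L,n)$.

The first term of $J$ is the integral of $V$ against a Gaussian density whose standard deviations are at least $(n+1)^{-1/2}$, and $|V(z)|\le\|z\|_1$. Differentiating the density twice shows that $\nabla J$ is $\beta$-Lipschitz on $[0,1]^E$ for some $\beta\le\mathrm{poly}(L,n)$.

We run the stochastic Frank–Wolfe method [9] from any solution, with step sizes $\gamma_k=2/(k+2)$ for $k\ge0$. In iteration $k$, we average enough gradient estimates that the expected norm of the error is at most $\beta\sqrt L\gamma_k/2$. The diameter of $\mathcal X$ is at most $\sqrt L$, so the expected suboptimality $\delta_k$ satisfies
$$\delta_{k+1}\le(1-\gamma_k)\delta_k+\beta L\gamma_k^2 .$$
By induction, $\delta_k\le4\beta L/(k+2)$ for $k\ge1$, so $\lceil4\beta m\rceil$ iterations suffice. Every iterate is an explicit convex combination of oracle answers, which is the required distribution on $\Theta$. ∎
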